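# Three Noisy Labels Identify the Transition Matrix: A Proof by One Expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise transition matrix describes how a true label turns into an observed one. Liu, Cheng and Zhang showed that three i.i.d. informative noisy labels are sufficient and necessary to identify it at a given instance. Their sufficiency proof invokes Kruskal's theorem on tensor decompositions. We give a self-contained proof that computes a single expectation in two ways. It needs only the definition of invertibility and the fact that $K-1$ homogeneous linear equations in $K$ unknowns have a nonzero solution. A plane rotation proves necessity, for every number of classes and for generic transition matrices. The same expectation also gives their exact identifiability results for disentangled features.

## 1 Introduction

In learning with noisy labels, an instance $X$ comes with a corrupted label $\tilde Y$ in place of its true label $Y$. The corruption is described by a transition matrix $T(X)$, which methods such as loss correction [1, 2] take as input. Since $Y$ is never seen, one must first ask whether the observations determine $T(X)$ at all.

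Liu, Cheng and Zhang [3] answered this for repeated labels. If $T(X)$ has full rank, three conditionally i.i.d. noisy labels determine it, and two need not. The positive half of their theorem is deduced from Kruskal's theorem [4], which is much more general and considerably harder. The negative half rests on a rounded numerical example with two classes.

This leaves two questions: (1) How little is needed to prove the theorem? (2) What does each of the three labels do? One argument answers both. Given a true model and a competing one, *the first label selects one class of the true model, the second selects one class of the competitor, and the third shows that these two classes are the same.*

Sections 2 and 3 fix the model and record the one formula that we use. Section 4 contains the whole proof of the theorem. Section 5 applies the argument to disentangled features, and Section 6 concludes.

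### 1.1 Related works

Uniqueness of three-way decompositions with linearly independent factors goes back to Jennrich and Harshman [5]. Kruskal [4] weakened the independence assumption, and Allman, Matias and Rhodes [6] applied his theorem to a wide range of latent variable models. Later proofs of Kruskal's theorem include those of Rhodes [7], Lovitz and Petrov [8], and Taveira Blomenhofer and Lovitz [9]. For label noise, third-order statistics are used by Zhu, Song and Liu [10].

The full-rank case has long been provable without Kruskal's theorem. One can diagonalize slices of the tensor simultaneously [7, Lemma 1], whiten it and study its eigenvectors [11], expand one family of factors in the other [5, 12], or factor a Hessian determinant [13]. One can also determine which combinations of slices have rank one, which is what the proof in [9, Section 3] becomes in this case. Vandermeulen and Scott [14] give a Kruskal-free proof for i.i.d. observations on arbitrary sample spaces, and they also show that two observations can fail.

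Our ingredients come from this literature. Removing mixture components with dual vectors is standard; see [15, Lemmas 5.1 and 5.2]. The closest precedents are the rank-one argument just mentioned and the induction step of Rhodes [7, Theorem 3]. Rhodes deletes terms of both competing decompositions by projecting in different coordinates, and then diagonalizes what remains. Our contribution is to choose the deletions so that only one term of each decomposition remains, which leaves nothing to diagonalize. Section 4.3 compares the proofs. The rotation that we use for necessity is the familiar indeterminacy of factor analysis [16].

## 2 Formulation

Fix an instance $X$ and condition on it throughout. Labels lie in $[K]=\{1,\dots,K\}$, where $K\ge2$. A *model* is a pair $(\pi,T)$, where
$$
\pi_k=\mathbb P(Y=k\mid X),\qquad T[k,a]=\mathbb P(\tilde Y=a\mid Y=k,X).
$$
Thus $\pi$ and the rows $t_1,\dots,t_K$ of $T=T(X)$ are probability vectors. We observe $p$ noisy labels that are i.i.d. given $Y$, so that
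$$
\mathbb P(\tilde Y_1=a_1,\dots,\tilde Y_p=a_p)=\sum_{k=1}^K\pi_k\,T[k,a_1]\cdots T[k,a_p]. \tag{1}
$$
A competing model is written $(\rho,S)$, and the rows of $S$ are $s_1,\dots,s_K$.

**Definition 1 (Identifiability).** The model $(\pi,T)$ is *identifiable from $p$ labels* if, for every model $(\rho,S)$ with the same law (1), there is a permutation $\sigma$ of $[K]$ such that $s_j=t_{\sigma(j)}$ and $\rho_j=\pi_{\sigma(j)}$ for all $j$.

As in [3, Section 3.2], the true prior is non-degenerate: $\pi_k>0$ for all $k$. This cannot be dropped, because a row of weight zero has no effect on (1). The competitor is unrestricted. Its matrix may be singular and some of its weights may vanish.

## 3 Preliminary

We identify a function $u:[K]\to\mathbb R$ with a vector in $\mathbb R^K$. Then $\langle t_k,u\rangle$ is the mean of $u(\tilde Y)$ in class $k$. Let $e_a$ denote the $a$-th standard basis vector. By (1), any two functions $u,v$ satisfy
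$$
\mathbb E\big[u(\tilde Y_1)\,v(\tilde Y_2)\,e_{\tilde Y_3}\big]=\sum_{k=1}^K\pi_k\,\langle t_k,u\rangle\,\langle t_k,v\rangle\,t_k. \tag{2}
$$
The left side depends only on the law of the three labels.

## 4 Instance-Level Identifiability

### 4.1 Two noisy labels may not be sufficient

**Example 1.** Let $K=2$ and
$$
\pi=\left(\tfrac14,\tfrac34\right),\quad T=\begin{bmatrix}1&0\\ \tfrac13&\tfrac23\end{bmatrix},\qquad
\rho=\left(\tfrac34,\tfrac14\right),\quad S=\begin{bmatrix}\tfrac23&\tfrac13\\ 0&1\end{bmatrix}.
$$
Both models give probability $\frac13$ to each agreeing pair of labels and $\frac16$ to each disagreeing pair.

A third label separates these models. The function $u=(1,-\frac12)$ has mean zero under $t_2$, and $v=(1,0)$ has mean zero under $s_2$. So the sum (2) has a single term in either model. It equals $\frac14t_1$ in the first and $\frac14s_1$ in the second, and these vectors differ. The general proof makes the same choice of functions.

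### 4.2 Three noisy labels are sufficient and necessary

**Definition 2 ([3]).** The noisy labels are *informative* if $T$ is invertible.

**Theorem 1.** *Let $K\ge2$, and let $(\pi,T)$ have a non-degenerate prior and informative labels.*

*(a) Sufficiency. The model is identifiable from three labels.*

*(b) Necessity. If some row of $T$ has no zero entry, the model is not identifiable from one or two labels. Indeed, the same two-label law arises from a model $(\rho,S)$, again non-degenerate and informative, in which $S$ is not a row permutation of $T$.*

**Proof of (a).** Let $(\rho,S)$ give the same law of three labels, and fix $j\in[K]$. Choose $v\neq0$ with $\langle s_k,v\rangle=0$ for all $k\ne j$; these are $K-1$ homogeneous equations in $K$ unknowns. Since $T$ is invertible, some $i$ has $\langle t_i,v\rangle\neq0$. Let $u$ be the $i$-th column of $T^{-1}$, so that $\langle t_k,u\rangle=\mathbf 1\{k=i\}$. Evaluating (2) in both models gives
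$$
\pi_i\,\langle t_i,v\rangle\;t_i\;=\;\rho_j\,\langle s_j,u\rangle\,\langle s_j,v\rangle\;s_j. \tag{3}
$$
The left side is nonzero, so the probability vectors $t_i$ and $s_j$ are proportional, hence equal. Substituting $s_j=t_i$ in (3) gives $\rho_j=\pi_i$. Also $\langle s_j,v\rangle\neq0$, so $s_j$ differs from every other row of $S$. As $j$ was arbitrary, the map $j\mapsto i$ is injective, and it is the required permutation. ∎

**Proof of (b).** Number the rows so that $t_2$ has no zero entry, and put $b_k=\sqrt{\pi_k}\,t_k$. By (1), the law of two labels is the matrix $\sum_k b_k^\top b_k$. This matrix is unchanged if we replace the $b_k$ by
$$
c_1=b_1\cos\varphi+b_2\sin\varphi,\qquad c_2=b_2\cos\varphi-b_1\sin\varphi,\qquad c_k=b_k\quad(k>2).
$$
The $c_k$ are linearly independent, and they are nonnegative for small $\varphi>0$. Write $c_k=\sqrt{\rho_k}\,s_k$ with $\rho_k>0$ and $s_k$ a probability vector. Adding all entries of $\sum_k c_k^\top c_k$ gives $\sum_k\rho_k=1$. Thus $(\rho,S)$ is a non-degenerate informative model with the same law of two labels, and therefore of one. Its row $s_1$ combines $t_1$ and $t_2$ with two nonzero coefficients, so by linear independence it is not a row of $T$. ∎

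In [3], necessity means that fewer than three informative labels do not guarantee identifiability. Part (b) gives this for every $K$, every non-degenerate prior and almost every $T$.

Some matrices must be excluded from (b). If $T=I$, two labels always agree, so each competing row of positive weight is a point mass. All $K$ values occur, so the competitor is a relabeling of $(\pi,I)$.

### 4.3 Comparison with earlier proofs

The fair comparison is with the known arguments after they are specialized to a square invertible $T$. The spectral and rank-one proofs [7, 9] then have three stages:

1. Show that the competitor also has full rank.
2. Reduce the three-label law to matrices, and describe an invariant of those matrices in each model: their joint eigenspaces, or their linear combinations of rank one.
3. Match the two descriptions and normalize.

The determinant proof follows a similar plan, with unique factorization of polynomials providing the invariant.

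The proof of (a) omits the first stage, because $v$ exists whatever $S$ is. It replaces the second stage by substitution in (2), which already yields an equation between one row of $T$ and one row of $S$. Only the normalization remains. No eigenspace, determinant, rank computation, generic choice or induction is involved.

The function $u$ also has a familiar meaning. It is the indicator of class $i$ after the loss correction of [1, 2]: its conditional mean given $Y$ is $\mathbf 1\{Y=i\}$.

## 5 Instantiations with Disentangled Features

Sections 5.2 and 5.3 of [3] replace the extra labels by features and again appeal to Kruskal's theorem. The argument behind (3) covers these results as well. Theorem 1 does not depend on this section, whose proofs are in the Appendix.

Let $Z\in[L]$, with $L\ge2$, be a hidden variable with non-degenerate prior $\pi$. Consider finitely many finite-valued observations that are independent given $Z$. The *matrix* of an observation has as its $k$-th row the law of that observation given $Z=k$. A feature is *informative* if the rows of its matrix are pairwise distinct. For probability vectors, this is the condition of [3] that the Kruskal rank be at least two.

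The following product construction is standard; compare [15, Lemma 5.2].

**Lemma 1.** *Given $L-1$ informative features and $i\in[L]$, there is a function $u$ of these features with $\mathbb E[u\mid Z=k]=\mathbf 1\{k=i\}$ for all $k$.*

**Theorem 2.** *Suppose the observations include $L$ informative features $R_1,\dots,R_L$ and a further variable $O$ whose matrix has rank $L$. Then, among all $L$-state models with conditionally independent observations, the joint law determines the prior and the matrices of all observations, up to one common permutation of the states.*

**Known groups.** Within a group of instances that share a transition matrix, take $Z=Y$ and $O=\tilde Y$. Theorem 2 says that one informative noisy label and $K$ informative disentangled features identify that matrix. This is the bound of [3, Section 5.2].

**Unknown groups.** If the group $G$ is hidden, take $Z=(G,Y)$ and $L=|G|K$. Let $O$ be a tuple of $L-1$ informative features. By Lemma 1, its matrix has a right inverse and hence rank $L$. With $L$ more informative features, Theorem 2 identifies the law of $\tilde Y$ given $(G,Y)$, up to relabeling these pairs. The total of $2|G|K-1$ features is the bound of [3, Section 5.3].

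## 6 Concluding Remarks

Three labels suffice because two competing models can be compared one class at a time. One label selects a class in each model, and the remaining label compares the selected classes. Two labels generically fail because their law is invariant under a rotation. Our argument uses the full-rank hypothesis to isolate a class, so it is not a proof of Kruskal's theorem in general.

## Appendix: Omitted Proofs

Write $\mathbb E_k$ for expectation given $Z=k$ in the true model.

### Proof for Lemma 1

Assign a different feature to each $k\ne i$. Two distinct probability vectors are linearly independent, so some function $f_k$ of that feature has $\mathbb E_i[f_k]=1$ and $\mathbb E_k[f_k]=0$. By conditional independence, $u=\prod_{k\neq i}f_k$ has the required means. ∎

### Proof for Theorem 2

Let a competitor with the same joint law have prior $\rho$ and conditional expectations $\mathbb E'_k$. Fix $j\in[L]$. The row space of the true matrix of $O$ has dimension $L$, so it contains some $v\ne0$ with $\mathbb E'_k[v(O)]=0$ for all $k\neq j$. A nonzero vector in the row space cannot be orthogonal to every row. Hence we can choose $i=\sigma(j)$ with $\mathbb E_i[v(O)]\neq0$.

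For $\ell\in[L]$, let $u$ be given by Lemma 1 for this $i$ and the features $R_m$ with $m\neq\ell$. Computing $\mathbb E[u\,v(O)\,e_{R_\ell}]$ in both models gives
$$
\pi_i\,\mathbb E_i[v(O)]\;\mathbb E_i[e_{R_\ell}]=\rho_j\,\mathbb E'_j[u]\,\mathbb E'_j[v(O)]\;\mathbb E'_j[e_{R_\ell}].
$$
The left side is nonzero, so the probability vectors $\mathbb E_i[e_{R_\ell}]$ and $\mathbb E'_j[e_{R_\ell}]$ are equal. This holds for every $\ell$. By conditional independence, $(R_1,\dots,R_L)$ therefore has the same law in the competing state $j$ as in the true state $\sigma(j)$.

Now, for each $i\in[L]$, let $u_i$ be given by Lemma 1 for $R_1,\dots,R_{L-1}$. Then $\mathbb E'_j[u_i]=\mathbf 1\{\sigma(j)=i\}$, and so
$$
0<\pi_i=\mathbb E[u_i]=\sum_{j:\,\sigma(j)=i}\rho_j.
$$
Thus $\sigma$ is onto, hence a permutation, and $\rho_j=\pi_{\sigma(j)}$.

Finally, let $W$ be any observation other than $R_1,\dots,R_L$, including $O$. Computing $\mathbb E[u_{\sigma(j)}\,e_W]$ in both models gives $\pi_{\sigma(j)}\,\mathbb E_{\sigma(j)}[e_W]=\rho_j\,\mathbb E'_j[e_W]$. So the two matrices of $W$ agree under the same permutation. ∎
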